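# Non-stationary Reinforcement Learning without Value Changes: An Exponential Lower Bound for Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The black-box reduction of Wei and Luo (2021) describes an environment by the values of its policies. Its guarantees for MDPs, however, charge for every change in the transition and reward parameters. We show that for linear MDPs, no algorithm with polynomial regret can charge only for changes in value. We construct sequences of linear MDPs with two actions, horizon $H$ and 14 known features, in which no policy's value ever changes and every algorithm suffers regret $\Omega(\sqrt{2^HT})$ over $T$ episodes, for all large $T$. With $14H$ features, the regret is linear for $2^H$ episodes. More generally, with $A$ actions, $d\ge 7AH$ features, and $L$ value changes of total size $\Delta$, the minimax dynamic regret is that of an unstructured bandit with $A^H$ arms, up to a factor $\widetilde O(\sqrt{dH})$. Tabular MDPs admit polynomial regret under the same measure, so the two models are exponentially separated.

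## 1 Introduction

A dynamic regret bound depends on how non-stationarity is measured. Let $f_t(\pi)$ be the value of policy $\pi$ in episode $t$. Regret is defined through these values alone, which suggests measuring the change between episodes by the *value drift*
$$\max_\pi|f_t(\pi)-f_{t+1}(\pi)|.$$

Wei and Luo (2021, Section 2.1) start from this measure. Their reduction, MASTER, attains regret of order $\min\{\sqrt{LT},\ \Delta^{1/3}T^{2/3}+\sqrt T\}$ without knowing the number $L$ or the total size $\Delta$ of the changes. But they allow the value drift to be replaced by any larger quantity that suits the base algorithm. For MDPs they use the drift of the transition and reward parameters.

For bandits the replacement is avoidable, because an algorithm for adversarial rewards can serve as the base (Wang, 2022). For MDPs the two measures can be very different. The transitions may change in every episode without affecting any policy's value, and then the parameter-based bounds are vacuous. Yet a learner could evaluate any policy to any accuracy, exactly as in a stationary world. Can the MDP results be improved to depend on value drift only?

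For linear MDPs we show that they cannot, even when the value drift is zero and the learner knows this. Table 1 summarizes the results.

**Table 1.** Here $\mathcal R(K)=\min\{\sqrt{KLT},\ (K\Delta)^{1/3}T^{2/3}+\sqrt{KT}\}$ is the dynamic regret rate of a $K$-armed bandit. There are $S$ states, $A$ actions, $d$ features and $H$ steps per episode. Logarithmic factors are omitted.

| Setting | $L,\Delta$ measure changes in | Regret | Source |
|---|---|---|---|
| Linear MDPs | parameters | at most $\mathrm{poly}(d,H)\,\mathcal R(1)$ | Wei and Luo (2021) |
| Linear MDPs, $d=14$, $A=2$, $T\ge200^H$ | values, with $\Delta=0$ | $\Omega(\sqrt{2^HT})$ | Theorem 1 |
| Linear MDPs, $d\ge7AH$ | values | $\Omega(\min\{T,\mathcal R(A^H)\})$ | Theorem 1 |
| Linear MDPs | values | at most $\mathcal R(dH\min\{A,d^2\}^H)$ | Theorem 2 |
| Tabular MDPs | values | at most $\mathrm{poly}(S,A,H)\,\mathcal R(1)$ | Theorem 3 |

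**Comparisons.** Existing lower bounds for non-stationary linear MDPs are stated in terms of parameter changes and are polynomial in $d$ and $H$ (Zhou et al., 2020; Gerogiannis et al., 2026).

Exponential lower bounds are known when transitions change arbitrarily. The closest work is that of Tian et al. (2021), who prove $\Omega(\min\{T,\sqrt{2^HT}\})$ by randomly relabeling the states of a combination lock. Schlisselberg et al. (2026) and Wang et al. (2026) study the minimax regret of this adversarial problem, and Kwon et al. (2021) give an exponential lower bound for mixtures of MDPs. These constructions are tabular, and policy values in them change from episode to episode. Theorem 3 shows that no construction with few states can be exponentially hard while keeping the values fixed. We obtain the same exponential rate as Tian et al. with all values fixed.

Exponential lower bounds are also known for stationary problems with approximately linear value functions (Du et al., 2020) or with only a linear optimal action-value function (Weisz et al., 2021). They use exponentially many nearly orthogonal vectors, so the dimension must grow. In our example every MDP is exactly linear and the dimension is a constant.

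**High-level ideas.** From Tian et al. we borrow the idea of hiding progress through a lock behind a random shift of the states. The new ingredient is a lock whose policy values do not depend on the shift. Each state is entered with probability inversely proportional to its value, so the shift cancels along every rewarding trajectory. This can be done on a three-dimensional torus with seven features, however many states there are.

**Other related work.** Grimm et al. (2020) study models that agree in their Bellman updates. Our models agree only in their values at the initial state.

The upper bounds serve to delimit the lower bound, and they use established tools. Theorem 2 combines exponential weights (Auer et al., 2002), least-squares estimates with design-based exploration (Bubeck et al., 2012), and trajectory reweighting (Kearns et al., 1999). Theorem 3 uses minimax duality (Bubeck et al., 2015) and the information ratio (Russo and Van Roy, 2016; Min and Russo, 2023). It applies them to groups of models, as in Liu et al. (2025).

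## 2 Problem Setting, Main Results, and High-level Ideas

We write $[n]=\{1,\dots,n\}$ and $\delta_s$ for the point mass at $s$. The notation $\widetilde O$ hides factors logarithmic in the parameters that appear in the bound.

### 2.1 Problem setting

An MDP has a finite state set $\mathcal S$, action set $[A]$, horizon $H$, a fixed initial state $s_1$, transitions $P_h(\cdot|s,a)$ and mean rewards $r_h(s,a)$. Rewards are nonnegative, and the total collected from any step and state onward is at most 1.

The environment fixes MDPs $M_1,\dots,M_T$ in advance. In episode $t$ the learner runs a policy $\pi_t$ in $M_t$, observes all states, actions and rewards, and collects total reward $R_t$. Let $f_t(\pi)$ be the expected total reward of $\pi$ in $M_t$, and let $f_t^\star=\max_\pi f_t(\pi)$. The expected dynamic regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T(f_t^\star-R_t).$$

**Non-stationarity measure.** Let $\Delta(t)=\max_{\pi\in\Pi}|f_t(\pi)-f_{t+1}(\pi)|$. The sequence has *budget* $(L,\Delta)$ if
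$$1+|\{t<T:\Delta(t)\ne0\}|\le L\qquad\text{and}\qquad\sum_{t<T}\Delta(t)\le\Delta .$$
It is *value-stationary* if it has budget $(1,0)$.

The choice of $\Pi$ does not affect our results. The lower bound holds when $\Pi$ contains all randomized, history-dependent policies. The upper bounds need the budget to hold only for deterministic Markov policies.

**Linear MDPs.** Following Jin et al. (2020), the learner knows a feature map $\phi:\mathcal S\times[A]\to\mathbb R^d$ with $\|\phi\|_2\le1$, common to all episodes. An MDP is *linear* if
$$P_h(s'|s,a)=\phi(s,a)^\top\mu_h(s'),\qquad r_h(s,a)=\phi(s,a)^\top\theta_h,$$
where $\|\theta_h\|_2\le\sqrt d$ and $\big\|\sum_{s'}|\mu_h(s')|\big\|_2\le\sqrt d$, with absolute values taken coordinatewise.

It is a *simplex* linear MDP if, in addition, each $\phi(s,a)$ is a probability vector and each coordinate of $\mu_h$ is a probability distribution on $\mathcal S$.

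### 2.2 Main results

Recall that $\mathcal R(K)=\min\{\sqrt{KLT},\ (K\Delta)^{1/3}T^{2/3}+\sqrt{KT}\}$.

**Theorem 1.** *Let $A,H\ge2$ and $q,T\ge1$ be integers, let $L\in[T]$ and $\Delta\ge0$, and put $\alpha=(1+9/q)^{-(H-1)}$. There is a feature map of dimension $d=7qA$ on $q(16HT^2)^3$ states with the following property. For every learner, even one that knows $L$ and $\Delta$, some sequence of linear MDPs with budget $(L,\Delta)$ forces*
$$\mathrm{Reg}\ \ge\ \frac1{128}\min\{\alpha T,\ \mathcal R(A^H)\}.$$
*The same bound holds for simplex linear MDPs of dimension $d=4qA\lceil\log_2(16HT^2)\rceil$, on a different finite state set.*

For two actions and value-stationary sequences, three choices of $q$ are of interest.

- **Dimension 14.** With $q=1$, the regret is at least $\frac1{128}\sqrt{2^HT}$ for every $T\ge200^H$. The exponential factor multiplies $\sqrt T$, so it is not just an initial cost.
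- **Dimension $14H$.** With $q=H$ we have $\alpha\ge e^{-9}$, and the regret is $\Omega(T)$ for every $T\le2^H$.
- **Constant dimension and logarithmic horizon.** With $T=2^H$, the regret is at least $\frac1{128}T^{1-13/q}$. Hence no bound of the form $C(d)\,\mathrm{poly}(H)\,T^p$ with $p<1$ is possible, for any function $C$.

The theorem also limits the base algorithms that MASTER can use. When its non-stationarity measure is zero, Assumption 1 of Wei and Luo requires regret at most $C(T)$ with probability $1-\delta$. Suppose the measure vanishes whenever $f_t=f_{t+1}$, as any multiple of the value drift does. Then in dimension 14, every base algorithm must have $C(T)\ge\frac1{128}\sqrt{2^HT}-\delta T$ for $T\ge200^H$.

The next theorem shows that the lower bound is nearly tight.

**Theorem 2.** *Let $A,d\ge2$ and $K=\min\{A,d^2\}^H$. Given $(L,\Delta)$, there is a learner with $\mathrm{Reg}=\widetilde O(\mathcal R(dHK))$ on every sequence of linear MDPs with that budget.*

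Features can be padded with zeros, so the minimax regret for all $d\ge7AH$ is $\min\{T,\mathcal R(A^H)\}$ up to a factor $\widetilde O(\sqrt{dH})$. Actions can also be duplicated. So for all $A\ge2$, $d\ge14$ and large $T$, the value-stationary minimax regret lies between
$$\Omega\Big(\sqrt{\min\{A,\lfloor d/7\rfloor\}^H\,T}\Big)\qquad\text{and}\qquad\widetilde O\Big(\sqrt{dH\min\{A,d^2\}^H\,T}\Big).$$

Finally, the large state set in Theorem 1 is necessary.

**Theorem 3.** *Given $(L,\Delta)$, there is a learner with $\mathrm{Reg}=\widetilde O(S^{3/2}AH^2\,\mathcal R(1))$ on every sequence of $S$-state MDPs with that budget.*

Consider value-stationary sequences with $A=2$, $d=14H$ and at most $S$ states. By the three theorems, the number of episodes needed to bring the average regret below a small constant lies between
$$\Omega\big(\min\{2^H,(S/H^4)^{1/6}\}\big)\qquad\text{and}\qquad\widetilde O\big(\min\{H^22^H,\ H^4S^3\}\big).$$
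Up to polynomials this number is $\min\{S,2^H\}$. Linear features therefore do not remove the dependence on the number of states until that number is exponential in $H$.

### 2.3 High-level ideas

In a combination lock, one action sequence $b\in[A]^H$ earns a bonus, and any mistake leads to a dead state. The lock is easy when the learner can see whether it is still alive, because it can then find $b$ one step at a time. We must hide this information without changing any policy's value.

Compare two policies that differ only at one state $s$. Their difference in value is
$$\Pr(\text{reach }s)\times(\text{effect of the action at }s).\tag{1}$$
Value-stationarity keeps this product constant. It is zero at a dead state, so a state that is dead in one episode can never be a useful live state in another. This rules out exchanging live and dead labels. It suggests using a fresh dead state in every episode, which requires a large supply of states that a few features cannot sort into live and dead.

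The two factors in (1) may still change in opposite directions. We place the states on a group and choose a random dead state $z$. From state $s$, the correct action keeps the learner alive with probability $v(s-z)$, where $v$ is a low-rank function that vanishes only at zero. A live learner enters $s$ with probability proportional to $1/v(s-z)$. The product does not depend on $z$. And since $z$ is uniform, the observed state is uniform whether the learner is alive or dead.

The average survival probability is the harmonic mean of $v$, and it must stay bounded below as the group grows. A smooth nonnegative $v$ vanishes at least quadratically at zero, and $1/\|x\|^2$ is integrable near zero only in three or more dimensions. This is why we use the three-dimensional torus. The same integral appears in Pólya's theorem on the transience of random walks.

## 3 The Construction

### 3.1 Locks with equal values

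**Definition 4.** A *mask* is a finite abelian group $G$ with $|G|\ge2$, together with a function $v:G\to[0,1]$ that vanishes at $0$ and nowhere else. Define
$$Z=\sum_{y\ne0}\frac1{v(y)},\qquad\kappa(y)=\frac1{Zv(y)}\ \ (y\ne0),\qquad\kappa(0)=0 .$$
Thus $\kappa$ is a probability distribution. Put $\kappa_{\max}=\max_y\kappa(y)$ and
$$\beta=\sum_y\kappa(y)v(y)=\frac{|G|-1}Z .$$

Fix a mask and a number $\eta\in(0,\frac12]$. The state set is $G$, with $s_1=0$. An MDP $M(b,z,D)$ is specified by:

- a password $b\in[A]^H$;
- dead states $z=(z_2,\dots,z_H)\in G^{H-1}$;
- reserved sets $D=(D_2,\dots,D_H)$ with $z_h\in D_h\subseteq G$.

Its survival probabilities are
$$u_1(s,a)=\mathbb 1[a=b_1],\qquad u_h(s,a)=\mathbb 1[a=b_h]\,v(s-z_h)\quad(h\ge2).$$
Let $\kappa_h$ be the distribution obtained from $\kappa(\cdot-z_h)$ by moving all its mass on $D_h$ to $z_h$. For $h<H$ the transition is
$$P_h(\cdot|s,a)=u_h(s,a)\,\kappa_{h+1}+(1-u_h(s,a))\,\delta_{z_{h+1}}.\tag{2}$$
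The only reward comes at step $H$. It is Bernoulli with mean $\frac12+\eta\,u_H(s_H,a_H)$.

The next two lemmas give the properties we need. Their proofs are in Appendix A.

**Lemma 5.** *The value in $M(b,z,D)$ of any randomized, history-dependent policy $\pi$ is*
$$f(\pi)=\frac12+\frac{\eta}{Z^{H-1}}\sum_{s_2\notin D_2,\dots,s_H\notin D_H}\ \prod_{h=1}^H\pi(b_h\mid s_1,b_1,\dots,b_{h-1},s_h).$$
*In particular, for fixed $b$ and $D$ it does not depend on $z$.*

Write $M^\circ(b,z)$ for the MDP with the smallest reserved sets, $D_h=\{z_h\}$.

**Lemma 6.** *Draw $z$ uniformly and run any policy in $M^\circ(b,z)$, without revealing $z$. Each state $s_h$ with $h\ge2$ is uniform on $G$ and independent of the earlier states and actions. Given all states and actions, the reward is Bernoulli with mean $\frac12+\eta\beta^{H-1}\mathbb 1[a_{1:H}=b]$.*

So an episode of $M^\circ$ with a fresh $z$ is exactly one pull of a bandit with $A^H$ arms.

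The hard sequence draws independent dead states for all $T$ episodes and lets $D_h$ be the set of all those drawn for step $h$. Lemma 5 then makes the values exactly constant as long as the password is unchanged. When $\kappa_{\max}$ is small, the interaction can be coupled with the one in Lemma 6.

### 3.2 Masks with few features

**Lemma 7.** *For all integers $q\ge1$ and $N\ge16$, there are two masks with $\beta\ge(1+9/q)^{-1}$ and $\kappa_{\max}\le1/N$, with the following properties.*

1. *The first has $|G|=qN^3$, and all the MDPs $M(b,z,D)$ are linear in one feature map of dimension $7qA$.*
2. *For the second, they are all simplex linear MDPs in one feature map of dimension $4qA\lceil\log_2N\rceil$.*

For $q=1$, the first mask is $v(x)=\frac13\sum_{i=1}^3\sin^2(\pi x_i/N)$ on $\mathbb Z_N^3$, and the second is the normalized Hamming weight on a hypercube. Appendix B proves the lemma, and Appendix C proves Theorem 1.

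The construction does not depend on unknown or noisy rewards. For the value of $N$ that we use, both masks have a state $y$ with $v(y)=1$, and $v$ is linear in the features. One can replace the final coin by a transition to $y$ or $0$, and add a step with the known deterministic reward $v(s)$.

## 4 Upper Bounds

### 4.1 Linear MDPs

Fix a sequence of states $s_1,\dots,s_h$. Its probability times the mean reward at its last step is linear in the tensor $\phi(s_1,a_1)\otimes\cdots\otimes\phi(s_h,a_h)$. A separate regression for each state sequence therefore gives an unbiased estimate of every policy's value from one episode.

The second moment of this estimate, averaged over the learner's distribution on policies, is $O(\min\{A,d^2\}^H)$ regardless of the number of states. Exponential weights then gives Theorem 2. See Appendix D.

### 4.2 Tabular MDPs

In a single MDP, a policy's value plus its expected sum of action gaps equals the optimal value. This identity also underlies the regression method of Murphy (2003). In our setting the gaps change with the episode, but by (1) they change inversely to the probabilities of reaching their states.

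The *harmonic means* of the gaps therefore satisfy the same identity for a mixture of MDPs with equal values. This linear relation has only $SAH+2$ coordinates, which bounds the information ratio. See Appendix E.

## 5 Conclusion and Future Directions

Stable policy values do not make linear MDPs learnable with polynomial regret. A polynomial guarantee such as that of Wei and Luo must also charge for changes that affect no policy's value.

Several questions remain. We do not know the smallest dimension in which exponential hardness occurs. When $A$ is much larger than $d$, the base of the exponential is determined only between $d/7$ and $d^2$. Our upper bounds use the budget and are not computationally efficient. It would also be useful to know the optimal regret of a value-stationary sequence of linear MDPs as a function of its number of parameter changes.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
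- S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.
- S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- A. Gerogiannis, Y.-H. Huang, V. Veeravalli. DARLING: Detection augmented reinforcement learning with non-stationary guarantees. arXiv:2604.16684, 2026.
- C. Grimm, A. Barreto, S. Singh, D. Silver. The value equivalence principle for model-based reinforcement learning. *NeurIPS*, 2020.
- C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.
- M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.
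- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
- J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. RL for latent MDPs: Regret guarantees and a lower bound. *NeurIPS*, 2021.
- H. Liu, C.-Y. Wei, J. Zimmert. Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974, 2025.
- S. Min, D. Russo. An information-theoretic analysis of nonstationary bandit learning. *ICML*, 2023.
- S. Murphy. Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society B*, 2003.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- O. Schlisselberg, T. Lancewicki, Y. Mansour. Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474, 2026.
- Y. Tian, Y. Wang, T. Yu, S. Sra. Online learning in unknown Markov games. *ICML*, 2021.
- Yining Wang. On adaptivity in non-stationary stochastic optimization with bandit feedback. arXiv:2210.05584, 2022.
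- Yudan Wang, K. Ji, M. Shi, S. Zou. Minimax optimal adversarial reinforcement learning. arXiv:2611.38536, 2026.
- C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021. arXiv:2102.05406.
- G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.
- H. Zhou, J. Chen, L. Varshney, A. Jagmohan. Nonstationary reinforcement learning with linear function approximation. arXiv:2010.04244, 2020.

## Appendix A. Analysis of the Locks

Along a trajectory, write $u_h=u_h(s_h,a_h)$.

**Proof of Lemma 5.** The value is $\frac12+\eta\,\mathbb E[u_H]$. If $u_h=0$ for some $h<H$, then $s_{h+1}=z_{h+1}$, and so $u_{h+1}=0$. A trajectory therefore contributes to $\mathbb E[u_H]$ only if $a_{1:H}=b$ and $s_h\ne z_h$ for all $h\ge2$. The states in $D_h\setminus\{z_h\}$ are never entered at step $h$, so such a trajectory has $s_h\notin D_h$.

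By (2), a trajectory with $a_{1:H}=b$ and all $s_h\notin D_h$ has probability
$$\prod_{h=1}^H\pi(b_h\mid s_1,b_1,\dots,s_h)\ \prod_{h=1}^{H-1}u_h\,\kappa(s_{h+1}-z_{h+1}).$$
Multiply by $u_H$ and use $u_1=1$. The second product becomes
$$\prod_{h=2}^Hv(s_h-z_h)\,\kappa(s_h-z_h)=Z^{-(H-1)}.$$
Summing over trajectories gives the formula. ∎

**Proof of Lemma 6.** Fix $s_{2:H}$ and $a_{1:H}$, and let $p_\pi=\prod_h\pi(a_h\mid s_1,a_1,\dots,s_h)$. Substitute $y_h=s_h-z_h$. As $z$ ranges over $G^{H-1}$, so does $y$.

In these variables, $u_1=\mathbb 1[a_1=b_1]$ and $u_h=\mathbb 1[a_h=b_h]v(y_h)$ for $h\ge2$. The product of the transition probabilities in $M^\circ(b,z)$ is
$$U(y)=\prod_{h=1}^{H-1}\big(u_h\kappa(y_{h+1})+(1-u_h)\mathbb 1[y_{h+1}=0]\big).$$
This is the law of a Markov chain $y_2,\dots,y_H$, so $\sum_yU(y)=1$. Under this law,
$$\mathbb E[u_{h+1}]=\mathbb 1[a_{h+1}=b_{h+1}]\,\beta\,\mathbb E[u_h],$$
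and hence $\sum_yU(y)u_H=\beta^{H-1}\mathbb 1[a_{1:H}=b]$.

Now average over $z$. The trajectory has probability $p_\pi|G|^{-(H-1)}$. The trajectory together with reward 1 has probability
$$p_\pi|G|^{-(H-1)}\Big(\tfrac12+\eta\beta^{H-1}\mathbb 1[a_{1:H}=b]\Big).$$
These are the claimed laws. ∎

## Appendix B. Proof of Lemma 7

**A common step.** Suppose that $(G_0,v_0)$ is a mask with
$$Z_0:=\sum_{x\ne0}\frac1{v_0(x)}\le10(|G_0|-1),\qquad(|G_0|-1)\min_{x\ne0}v_0(x)\ge N.\tag{3}$$
Let $G=\mathbb Z_q\times G_0$. Set $v(0,x)=v_0(x)$, and $v(j,x)=1$ for $j\ne0$. Then
$$\frac1\beta=1+\frac{Z_0-(|G_0|-1)}{q|G_0|-1}\le1+\frac9q .$$
Since $Z\ge|G_0|-1$, the second condition in (3) gives $\kappa_{\max}\le1/N$.

Suppose also that there are vectors $c$ and $w_h$ with $\phi^\top c=1$ and $\phi^\top w_h=u_h$ at every state-action pair. Then the transitions and rewards of $M(b,z,D)$ are represented by
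$$\mu_h(s')=\kappa_{h+1}(s')\,w_h+\mathbb 1[s'=z_{h+1}]\,(c-w_h),\qquad\theta_H=(\tfrac12+\eta)w_H+\tfrac12(c-w_H),\tag{4}$$
with $\theta_h=0$ for $h<H$. The norm conditions on $\mu_h$ and $\theta_h$ hold if
$$\big\||w_h|+|c-w_h|\big\|_2^2\le d.\tag{5}$$

Below we write the dead state at step $h\ge2$ as $z_h=(\bar j,\bar x)$.

**The torus.** Let $G_0=\mathbb Z_N^3$ and $v_0(x)=\frac13\sum_i\sin^2(\pi x_i/N)$. Represent coordinates in $(-N/2,N/2]$. Since $\sin(\pi y)\ge2y$ on $[0,\frac12]$,
$$v_0(x)\ge\frac{4\|x\|_\infty^2}{3N^2}.$$
For $i\ge1$, at most $(2i+1)^3-(2i-1)^3\le26i^2$ points have $\|x\|_\infty=i$. Hence
$$Z_0\le\frac N2\cdot26\cdot\frac{3N^2}4=\frac{39}4N^3\le10(N^3-1).$$
Also $(N^3-1)\cdot\frac4{3N^2}\ge N$. This proves (3).

Let $\omega=2\pi/N$ and define
$$\psi(x)=\tfrac12(1,\cos\omega x_1,\sin\omega x_1,\dots,\cos\omega x_3,\sin\omega x_3),\qquad\phi((j,x),a)=e_a\otimes e_j\otimes\psi(x).$$
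Then $\|\phi\|_2=1$ and $d=7qA$. View a vector in $\mathbb R^d$ as $qA$ blocks of length 7, indexed by $(a,j)$. Let every block of $c$ be $(2,0,\dots,0)$, so that $\phi^\top c=1$.

We have $v_0(x-\bar x)=\frac12-\frac16\sum_i\cos\omega(x_i-\bar x_i)=\psi(x)^\top\bar w$, where
$$\bar w=\big(1,-\tfrac13\cos\omega\bar x_1,-\tfrac13\sin\omega\bar x_1,\dots,-\tfrac13\cos\omega\bar x_3,-\tfrac13\sin\omega\bar x_3\big).$$
Define block $(a,j)$ of $w_h$ to be:

- zero, if $a\ne b_h$;
- $\bar w$, if $h\ge2$ and $(a,j)=(b_h,\bar j)$;
- $(2,0,\dots,0)$, otherwise.

Then $\phi^\top w_h=u_h$. Every block of $|w_h|+|c-w_h|$ has first coordinate 2. The remaining coordinates vanish outside one block, where their squared norm is at most $4/3$. Since $4qA+\frac43\le7qA$, condition (5) holds.

**The hypercube.** Let $k=2\lceil\log_2N\rceil\ge8$ and $G_0=\mathbb Z_2^k$. Let $v_0(x)$ be the Hamming weight of $x$ divided by $k$. Then
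$$Z_0=\sum_{i=1}^k\binom ki\frac ki\le2\sum_{i=1}^k\binom{k+1}{i+1}\le4(2^k-1),$$
and $(2^k-1)/k\ge2^{k/2}\ge N$. This proves (3).

Index $d=2kqA$ coordinates by $(a,j,i,\sigma)\in[A]\times\mathbb Z_q\times[k]\times\mathbb Z_2$. Let $\phi((j,x),a)$ put mass $1/k$ on each coordinate $(a,j,i,x_i)$, and let $c$ be the all-ones vector. Set $w_1(a,j,i,\sigma)=\mathbb 1[a=b_1]$, and for $h\ge2$ set
$$w_h(a,j,i,\sigma)=\mathbb 1[a=b_h]\;\mathbb 1[\,j\ne\bar j\text{ or }\sigma\ne\bar x_i\,].$$
Then $\phi^\top w_h=u_h$ and $w_h\in\{0,1\}^d$, so (5) holds. By (4), each coordinate of $\mu_h$ is either $\kappa_{h+1}$ or $\delta_{z_{h+1}}$. The MDP is therefore a simplex linear MDP. ∎

## Appendix C. Proof of Theorem 1

Take either mask from Lemma 7 with $N=16HT^2$. Let $K=A^H$ and define
$$x=(\Delta^2T/K)^{1/3},\qquad m=\min\{L,\lfloor1+x\rfloor\},\qquad\epsilon=\tfrac18\min\big\{\alpha,\sqrt{Km/T}\big\}.$$
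Set $\eta=\epsilon/\beta^{H-1}$. Since $\beta^{H-1}\ge\alpha$, we have $\eta\le\frac18$.

Split $[T]$ into $m$ consecutive blocks, each of length at most $\lceil T/m\rceil\le2T/m$. Draw an independent uniform password for each block, and let $b^t$ be the password of episode $t$. Independently draw $z^1,\dots,z^T$ uniformly from $G^{H-1}$, and put $D_h=\{z_h^t:t\in[T]\}$.

We compare two experiments with the same learner.

- The *real* experiment uses $M_t=M(b^t,z^t,D)$, with values $f_t$ and expectation $\mathbb E$.
- The *ideal* experiment uses $M^\circ(b^t,z^t)$, with values $f_t^\circ$ and expectation $\mathbb E^\circ$.

By Lemma 5, for every $\pi$ and $t$,
$$\tfrac12\le f_t(\pi)\le f_t^\circ(\pi)\le\tfrac12+\epsilon.\tag{6}$$

**Step 1: the real sequence meets the budget.** By Lemma 5, $f_t$ is constant within each block. So there are at most $m-1\le L-1$ value changes, each of size at most $\epsilon$ by (6). If $m=1$, there are none. Otherwise $m-1\le x$ and $m\le2x$, and so
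$$(m-1)\epsilon\le\frac x8\sqrt{2xK/T}\le\Delta .$$

**Step 2: the ideal experiment is a hard bandit.** Fix a block of length $n$ and condition on everything that happened before it. The block's password is still uniform, and each of its episodes has a fresh uniform $z^t$.

By Lemma 6, the learner acts in this block as a randomized $K$-armed bandit algorithm. It could generate the uniform states itself, and its arm is the action sequence. The password has mean reward $\frac12+\epsilon$, and every other arm has mean $\frac12$.

We use the argument of Auer et al. (2002). Let $N_b$ count the pulls of arm $b$ in the block. Let $\mathbb E_b$ refer to password $b$, and $\mathbb E_0$ to the bandit in which all means are $\frac12$. Since $\epsilon\le\frac18$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+\epsilon)\big)=-\tfrac12\ln(1-4\epsilon^2)\le3\epsilon^2 .$$
The chain rule and Pinsker's inequality give
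$$\mathbb E_bN_b\le\mathbb E_0N_b+n\sqrt{\tfrac32\epsilon^2\,\mathbb E_0N_b}.$$
Average over $b$, using $\sum_b\mathbb E_0N_b=n$ and $\epsilon^2n/K\le1/32$:
$$\frac1K\sum_b\mathbb E_bN_b\le\frac nK+n\sqrt{\frac3{64}}\le\frac34n .$$

Define $X=\sum_t(f_t^\circ(\pi_t)-\frac12)$. Summing over blocks gives
$$\mathbb E^\circ X=\mathbb E^\circ\sum_t(R_t-\tfrac12)\le\tfrac34\epsilon T .$$

**Step 3: the two experiments are close.** Condition on all passwords and dead states. The two experiments have the same reward law at each state-action pair. Their transition laws differ only by the mass moved from a reserved set, which is at most $T\kappa_{\max}$.

There are fewer than $HT$ transitions. So the two interactions, including the learner's choices of policies, can be coupled to agree with probability at least $1-HT^2\kappa_{\max}\ge\frac{15}{16}$. By (6), $X\in[0,\epsilon T]$ and
$$\mathbb E\sum_t(R_t-\tfrac12)=\mathbb E\sum_t(f_t(\pi_t)-\tfrac12)\le\mathbb EX\le\mathbb E^\circ X+\frac{\epsilon T}{16}\le\frac{13}{16}\epsilon T.\tag{7}$$

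**Step 4: the optimal value is large.** Apply Lemma 5 to the policy that always plays $b^t$. Since $|D_h|\le T$ and $1/(|G|-1)\le\kappa_{\max}$,
$$f_t^\star-\tfrac12\ge\epsilon\prod_{h=2}^H\frac{|G|-|D_h|}{|G|-1}\ge\epsilon(1-HT\kappa_{\max})\ge\frac{15}{16}\epsilon .$$

Together with (7), this shows that the regret, averaged over the random sequence, is at least
$$\frac{\epsilon T}8=\frac1{64}\min\{\alpha T,\sqrt{KmT}\}.$$
Some fixed sequence attains this average, and it meets the budget by Step 1.

Finally, $m\ge\min\{L,\max\{1,x\}\}$ and $\sqrt{KxT}=(K\Delta)^{1/3}T^{2/3}$. Hence $\sqrt{KmT}\ge\frac12\mathcal R(K)$, which proves the theorem. ∎

## Appendix D. Proof of Theorem 2

In this appendix and the next, policies are deterministic and Markov.

**Partitioning time.** For an integer $m\ge1$, let $\xi_m=0$ if $m\ge L$, and $\xi_m=\Delta/m$ otherwise. We can split $[T]$ into at most $m$ intervals such that $\|f_t-f_{t'}\|_\infty\le\xi_m$ whenever $t$ and $t'$ lie in the same interval. If $m\ge L$ or $\Delta=0$, cut at the value changes. Otherwise, group the episodes by the value of
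$$\min\Big\{m-1,\ \Big\lfloor\frac m\Delta\sum_{\tau<t}\Delta(\tau)\Big\rfloor\Big\}.$$

Suppose that for every $m$ we can attain regret $c\sqrt{mT}+c'T\xi_m$. The better of the choices $m=L$ and $m=\lfloor1+(c'\Delta\sqrt T/c)^{2/3}\rfloor$ then gives regret at most
$$\min\big\{c\sqrt{LT},\ 2c^{2/3}(c'\Delta)^{1/3}T^{2/3}+c\sqrt T\big\}.\tag{8}$$

**A finite policy class.** In a linear MDP, $Q_h^\star=\phi^\top w_h^\star$ with
$$w_h^\star=\theta_h+\sum_{s'}V_{h+1}^\star(s')\mu_h(s'),\qquad\|w_h^\star\|_2\le2\sqrt d .$$
Take a $\frac1{2HT}$-net of the ball of radius $2\sqrt d$. Let $\Pi_0$ contain the greedy policy, with fixed tie-breaking, for each choice of $H$ net vectors. We can arrange that $\ln|\Pi_0|\le dH\ln(1+8\sqrt dHT)$.

For each linear MDP, some member of $\Pi_0$ has action gap at most $1/(HT)$ everywhere. That policy is $1/T$-optimal.

Let $\mathcal E$ be the set of sequences $e\in\Pi_0^T$ with at most $m-1$ switches, so $|\mathcal E|\le(T|\Pi_0|)^m$. On each interval of the partition, use a $1/T$-optimal policy for its first episode. This gives an $e\in\mathcal E$ with
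$$\sum_t\big(f_t^\star-f_t(e_t)\big)\le2T\xi_m+1.\tag{9}$$

**The algorithm.** Set $\lambda=\sqrt{\ln|\mathcal E|/(5KT)}$ and $\gamma=\lambda K$. We may assume $|\mathcal E|\ge2$, since otherwise (9) suffices. We may also assume $\gamma\le\frac12$, since otherwise the bound we prove exceeds $T$.

Let $\Lambda^+$ denote the pseudoinverse of $\Lambda$. By the theorem of Kiefer and Wolfowitz (1960), each state $s$ has a distribution $\nu_s$ on actions with two properties. The range of $\Lambda_s=\sum_a\nu_s(a)\phi(s,a)\phi(s,a)^\top$ is the span of the vectors $\phi(s,\cdot)$, and
$$\phi(s,a)^\top\Lambda_s^+\phi(s,a)\le\min\{A,d\}\quad\text{for every }a.$$

In episode $t$, give each $e\in\mathcal E$ weight proportional to $\exp(\lambda\sum_{\tau<t}\hat f_\tau(e_\tau))$, where the estimates $\hat f_\tau$ are defined below. Let $p_t$ be the resulting law of $e_t$. With probability $1-\gamma$, draw $\pi_t\sim p_t$. Otherwise draw its action at each pair $(h,s)$ independently from $\nu_s$.

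For $\mathbf s=(s_1,\dots,s_h)$, let $\pi(\mathbf s)$ be the action sequence that $\pi$ assigns to it. All probabilities below are conditional on the earlier episodes. For $\mathbf a,\mathbf a'\in[A]^h$, define
$$\Phi(\mathbf s,\mathbf a)=\bigotimes_{i\le h}\phi(s_i,a_i),\qquad\rho(\mathbf a|\mathbf s)=\Pr(\pi_t(\mathbf s)=\mathbf a),$$
$$\Sigma_{\mathbf s}=\sum_{\mathbf a}\rho(\mathbf a|\mathbf s)\Phi(\mathbf s,\mathbf a)\Phi(\mathbf s,\mathbf a)^\top,\qquad W_{\mathbf s}(\mathbf a,\mathbf a')=\Phi(\mathbf s,\mathbf a)^\top\Sigma_{\mathbf s}^+\Phi(\mathbf s,\mathbf a').$$
After observing the trajectory and its step rewards $R_{t,h}$, the learner sets
$$\hat f_t(\pi)=\sum_{h=1}^HR_{t,h}\,W_{s_{1:h}}\big(\pi(s_{1:h}),a_{1:h}\big).$$

**Range.** We have $\Sigma_{\mathbf s}\succeq\gamma\bigotimes_i\Lambda_{s_i}$, and the range of both matrices is the span of the vectors $\Phi(\mathbf s,\cdot)$. Hence $|W_{\mathbf s}|\le\min\{A,d\}^h/\gamma\le K/\gamma$. Since $\sum_hR_{t,h}\le1$, we get $|\lambda\hat f_t|\le1$.

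**Mean.** Let $P(\mathbf s|\mathbf a)=\prod_{i<h}P_i(s_{i+1}|s_i,a_i)$, computed in $M_t$. The prefix $(\mathbf s,\mathbf a)$ is observed with probability $\rho(\mathbf a|\mathbf s)P(\mathbf s|\mathbf a)$. By linearity,
$$P(\mathbf s|\mathbf a)\,r_h(s_h,a_h)=\Phi(\mathbf s,\mathbf a)^\top\Theta_{\mathbf s},\qquad\Theta_{\mathbf s}=\mu_1(s_2)\otimes\cdots\otimes\mu_{h-1}(s_h)\otimes\theta_h .$$
So the $h$-th term of $\hat f_t(\pi)$ has mean
$$\sum_{\mathbf s}\Phi(\mathbf s,\pi(\mathbf s))^\top\Sigma_{\mathbf s}^+\Sigma_{\mathbf s}\Theta_{\mathbf s}=\sum_{\mathbf s}\Phi(\mathbf s,\pi(\mathbf s))^\top\Theta_{\mathbf s}.$$
This is the expected reward of $\pi$ at step $h$. Thus $\hat f_t$ is unbiased.

**Second moment.** By Cauchy–Schwarz,
$$\hat f_t(\pi)^2\le\sum_hW_{s_{1:h}}(\pi(s_{1:h}),a_{1:h})^2 .$$
Since $\gamma\le\frac12$, we also have $\sum_\pi p_t(\pi)\Phi(\mathbf s,\pi(\mathbf s))\Phi(\mathbf s,\pi(\mathbf s))^\top\preceq2\Sigma_{\mathbf s}$. Put $\ell(\mathbf s,\mathbf a)=\rho(\mathbf a|\mathbf s)W_{\mathbf s}(\mathbf a,\mathbf a)$. Then
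$$\mathbb E\sum_\pi p_t(\pi)\hat f_t(\pi)^2\le2\sum_{h=1}^H\ \sum_{\mathbf s,\mathbf a\text{ of length }h}\ell(\mathbf s,\mathbf a)P(\mathbf s|\mathbf a).\tag{10}$$

For fixed $\mathbf s$, the numbers $\ell(\mathbf s,\cdot)$ are the diagonal entries of an orthogonal projection of rank at most $d^h$. So they lie in $[0,1]$ and sum to at most $d^h$. This gives two bounds on the inner sum in (10).

First, it is at most $\sum_{\mathbf a}\sum_{\mathbf s}P(\mathbf s|\mathbf a)=A^h$.

Second, it is at most $d^h\sum_{\mathbf s}\max_{\mathbf a}P(\mathbf s|\mathbf a)$. At each state $s$, choose a basis of maximum volume among the vectors $\phi(s,\cdot)$, and let $B_s$ be the corresponding set of at most $d$ actions. By Cramer's rule, every $\phi(s,a)$ has coefficients in $[-1,1]$ in this basis. Therefore
$$\sum_{s'}\max_aP_i(s'|s,a)\le\sum_{s'}\sum_{a\in B_s}P_i(s'|s,a)\le d .$$
Applying this at each step bounds the inner sum by $d^{2h}$.

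Thus (10) is at most $2\sum_h\min\{A,d^2\}^h\le4K$.

**Regret.** When $|\lambda\hat f_t|\le1$, the standard exponential-weights inequality states that for every $e\in\mathcal E$,
$$\sum_t\Big(\hat f_t(e_t)-\sum_\pi p_t(\pi)\hat f_t(\pi)\Big)\le\frac{\ln|\mathcal E|}\lambda+\lambda\sum_t\sum_\pi p_t(\pi)\hat f_t(\pi)^2 .$$
Take expectations, add $\gamma T$ for exploration, and use (9):
$$\mathrm{Reg}\le\frac{\ln|\mathcal E|}\lambda+5\lambda KT+2T\xi_m+1\le2\sqrt{5KTm\ln(T|\Pi_0|)}+2T\xi_m+1 .$$
Now (8), with $c=\widetilde O(\sqrt{dHK})$ and $c'=2$, proves the theorem. ∎

## Appendix E. Proof of Theorem 3

Write $f^M$ for the policy values of an MDP $M$. An optimal policy is understood to be optimal at every step and state.

**Lemma 8.** *Let $M^0$ have optimal policy $\pi^0$ and optimal value $V^0$. Let $\nu$ be a finitely supported distribution on MDPs $M$ with $\|f^M-f^{M^0}\|_\infty\le\epsilon$. There are numbers $g_h(s,a)\in[0,1]$ with $g_h(s,\pi_h^0(s))=0$ such that, for every policy $\pi$,*
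$$\Big|V^0-\mathbb E_{M\sim\nu}\mathbb E^{M,\pi}\Big[R+\sum_hg_h(s_h,a_h)\Big]\Big|\le(2SH+1)\epsilon,$$
*where $R$ is the total reward.*

**Proof.** Fix $(h,s,a)$ and define
$$\Gamma^M=Q_h^{M,\pi^0}(s,\pi_h^0(s))-Q_h^{M,\pi^0}(s,a)\in[-1,1],\qquad x^M(\pi)=\Pr\nolimits^{M,\pi}(s_h=s)\,\Gamma^M .$$
The number $x^M(\pi)$ is a difference of two policy values. Both policies follow $\pi$ before step $h$ and $\pi^0$ from then on, except that the second plays $a$ at $(h,s)$. Hence $|x^M(\pi)-x^{M^0}(\pi)|\le2\epsilon$ on the support of $\nu$. Also $x^{M^0}(\pi)\ge0$, by optimality of $\pi^0$.

We choose $g=g_h(s,a)$ so that, for all $\pi$,
$$\big|g\,\mathbb E_\nu\Pr\nolimits^{M,\pi}(s_h=s)-x^{M^0}(\pi)\big|\le2\epsilon.\tag{11}$$

If $\Gamma^M\le0$ for some $M$ in the support, then $0\le x^{M^0}(\pi)\le2\epsilon$ for all $\pi$, and we take $g=0$. This case includes $a=\pi_h^0(s)$.

Otherwise take $g=1/\mathbb E_\nu[1/\Gamma^M]\in(0,1]$. The left side of (11) is then
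$$g\,\Big|\mathbb E_\nu\frac{x^M(\pi)-x^{M^0}(\pi)}{\Gamma^M}\Big|\le2\epsilon .$$

Now sum (11) over $(h,s)$, with $a=\pi_h(s)$. By the performance difference identity in $M^0$, the terms $x^{M^0}(\pi)$ sum to $V^0-f^{M^0}(\pi)$. Since $|\mathbb E_\nu f^M(\pi)-f^{M^0}(\pi)|\le\epsilon$, the lemma follows. ∎

**Proof of Theorem 3.** Let the learner discard the step rewards and keep only a Bernoulli variable $Y_t$ with mean $R_t$. Its observation $o_t=(s_{1:H},a_{1:H},Y_t)$ then lies in a finite set, so there are finitely many deterministic learners. By the minimax theorem, it suffices to bound the optimal Bayesian regret under every finitely supported prior on sequences with budget $(L,\Delta)$.

*Grouping the models.* Group MDPs into cells by rounding every transition probability and mean reward down to a multiple of $1/((S+1)HT)$. By the simulation lemma, two MDPs in the same cell have values within $1/T$. The set $\mathcal J$ of nonempty cells satisfies $\ln|\mathcal J|=\widetilde O(S^2AH)$. Choose a representative of each cell $j$, with optimal policy $\pi^j$ and optimal value $V^j$.

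Fix $m$ and partition time as in Appendix D. Let $J_t$ be the cell of the first MDP in the interval containing $t$. Then $f_t$ is within $\epsilon=\xi_m+1/T$ of the values of the representative of $J_t$. The sequence $J_{1:T}$ takes at most $(T|\mathcal J|)^m$ values.

*One episode.* Condition on the history before episode $t$, and let $p_j=\Pr(J_t=j)$. We consider only cells with $p_j>0$. The learner draws an independent $I_t\sim p$ and plays $\pi^{I_t}$.

Let $P_j^i$ be the law of $o_t$ given $I_t=i$ and $J_t=j$, and let $\bar P^i=\sum_jp_jP_j^i$. The information gained about $J_t$ is
$$\iota_t=\sum_{i,j}p_ip_j\,\mathrm{KL}(P_j^i\,\|\,\bar P^i).$$

For each $j$, apply Lemma 8 to the representative of $j$ and the conditional law of $M_t$ given $J_t=j$. Call the result $g^j$, and define
$$B_{ij}=V^j-\mathbb E_{\bar P^i}\Big[Y_t+\sum_hg_h^j(s_h,a_h)\Big].$$
Expanding the expectation over triples $(h,s,a)$ shows that $B$ has rank at most $n=SAH+2$.

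Since $g^j$ vanishes on the actions of $\pi^j$, the conditional expected regret of the episode is at most $\epsilon+\sum_jp_jB_{jj}$. A matrix of rank at most $n$ has trace at most $\sqrt n$ times its Frobenius norm. Applying this to the matrix $(\sqrt{p_ip_j}B_{ij})$ gives
$$\sum_jp_jB_{jj}\le\sqrt{n\sum_{i,j}p_ip_jB_{ij}^2}.$$
The random variable in the definition of $B_{ij}$ lies in $[0,H+1]$. By Lemma 8 and Pinsker's inequality,
$$|B_{ij}|\le(2SH+1)\epsilon+(H+1)\sqrt{\mathrm{KL}(P_j^i\,\|\,\bar P^i)/2}.$$
So the conditional expected regret of the episode is at most
$$\big(1+(2SH+1)\sqrt n\big)\epsilon+(H+1)\sqrt{n\iota_t/2}.$$

*Summing over episodes.* Since $J_t$ is a function of $J_{1:T}$, the chain rule for mutual information gives $\sum_t\mathbb E\,\iota_t\le m\ln(T|\mathcal J|)$. By Cauchy–Schwarz, the Bayesian regret is at most
$$\big(1+(2SH+1)\sqrt n\big)(T\xi_m+1)+(H+1)\sqrt{nTm\ln(T|\mathcal J|)/2}.$$
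Applying (8) with $c=c'=\widetilde O(S^{3/2}AH^2)$ completes the proof. ∎
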